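\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opnorm}{2\rightarrow2}

\begin{document}

\title{DECONET Revisited: a Short Proof of the Generalization Error Bound for Analysis-based Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the generalization error bound of Kouni and Panagakis for DECONET, an unfolding network that learns a redundant analysis operator for Compressed Sensing. The proof consists of two elementary lemmas. The first shows, by one induction on a convex potential, that the decoder is Lipschitz in the analysis operator. The second estimates the Rademacher complexity of the loss by means of one inequality that is substituted into itself. No contraction principle, entropy integral or estimate of the layers' weight matrices is needed. The resulting bound is two-sided, retains the dependence on the observed measurements and has smaller constants. It implies the original theorem at every depth, once two slips in the printed statement are corrected; an example shows that both corrections are necessary.
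\end{abstract}

\section{Introduction}
In \emph{Compressed Sensing} (CS), a signal $x\in\R^n$ has to be recovered from $y=Ax+e\in\R^m$, where $m<n$ and $\|e\|_2\leq\varepsilon$. The \emph{analysis sparsity model} compensates for the missing measurements by requiring $Wx$ to be sparse, for some $W\in\R^{N\times n}$ with $N>n$. When no suitable $W$ is known, it can be learned by \emph{deep unfolding}: one runs $L$ iterations of a recovery algorithm and trains them as a network of depth $L$.

Kouni and Panagakis \cite{deconet} unfolded in this way an analysis-$l_1$ algorithm of Becker, Cand\`es and Grant \cite{tfocs}, and named the network DECONET. Their main result \cite[Theorem IV.12]{deconet} is an explicit bound on its \emph{generalization error}, of order $\sqrt{NnL/s}$ for $s$ training samples. Its proof passes through a sequence of estimates for the layers and then invokes vector-valued contraction and Dudley's inequality.

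In this paper, we show that most of these steps can be dropped (see Table \ref{steps}). The only result of learning theory that we use is the textbook bound of the generalization error by the Rademacher complexity. We make the following contributions.
\begin{enumerate}
\item In Section \ref{lipsec}, we prove that the whole decoder is Lipschitz in $W$ by a single induction. We leave the algorithm in its native variables, recalled in Section \ref{netsec}. There, the momentum steps are convex combinations, which a convex potential handles at no cost.
\item In Section \ref{coversec}, we bound the Rademacher average of a Lipschitz image of a ball. After rescaling, each piece of a cover poses a problem of the same type as the whole ball. This gives an inequality that can be solved directly.
\item In Section \ref{gensec}, we combine the two lemmas and deduce the theorem of \cite{deconet} with its explicit constants, for all $L\geq1$ (Corollary \ref{original}). The printed statement omits a bound on $x$ that its proof relies on, and has $B_{\mathrm{out}}$ for $B_{\mathrm{out}}^2$ in its last term. We correct both slips, since the statement is false otherwise (Remark \ref{slips}).
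\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{||l|l|l||}
\hline
Step & Proof in \cite{deconet} & Present proof\\
\hline\hline
Norms of the block weight matrices & Lemma IV.4 & Not needed\\
\hline
Size of the layers' outputs & Lemma IV.5 & \\
Lipschitzness of the layers in $W$ & Theorem IV.6 & One induction (Lemma \ref{lip})\\
Lipschitzness of the decoder in $W$ & Corollary IV.7 & \\
\hline
Vector-valued contraction & Lemma IV.2 (quoted) & Not needed\\
\hline
Rademacher average & Dudley's inequality (quoted), covering numbers, integral estimate & One cover (Lemma \ref{ball})\\
\hline
\end{tabular}
\caption{The steps of the two proofs. Both start from the standard Rademacher bound.}
\label{steps}
\end{table}

\textbf{Notation.} For vectors, $\|\cdot\|$ stands for the Euclidean norm $\|\cdot\|_2$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_{\opnorm}$ and $\|\cdot\|_F$. For $\Lambda>0$, we put $\mathcal{B}_\Lambda=\{W\in\R^{N\times n}:\|W\|_{\opnorm}\leq\Lambda\}$. Soft thresholding, $\mathcal{S}(t,\tau)=\mathrm{sign}(t)\max\{0,|t|-\tau\}$, and truncation, $\mathcal{T}(t,\tau)=\mathrm{sign}(t)\min\{|t|,\tau\}$, are applied to vectors entry by entry. The random vector $\epsilon$ is uniformly distributed on $\{-1,1\}^s$. Logarithms are natural.

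\section{Related Work: From Lipschitz Estimates to Generalization}

\subsection{Unfolding Networks for CS}
The proof in \cite{deconet} follows a strategy developed by Behboodi, Rauhut and Schnoor \cite{istagen,schnoor} for unfolded iterative soft thresholding. One bounds the output of each layer, and feeds this bound into a second induction that controls perturbations of the parameters. Maurer's contraction inequality \cite{maurer} then removes the loss, and Dudley's integral estimates what remains. The same strategy was later applied to an ADMM-based network in \cite{admm}; see \cite{survey} for a recent survey. We are not aware of a proof of the DECONET bound other than the original one.

\subsection{Lipschitz-parameterized Classes}
Working directly with the map from the parameters to the scalar loss is an established idea. Long and Sedghi \cite{long} use it for convolutional networks and attribute it to Barron, Birg\'e and Massart. Their general bounds rest on inequalities from empirical process theory, and involve unspecified constants and a worst-case Lipschitz constant. Hence they do not give the explicit, data-dependent bound considered here.

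Up to constants, Lemma \ref{ball} below is a known consequence of Dudley's inequality, and our purpose is only to prove it briefly. We borrow the volume bound for nets and the absorption step by which a spectral norm is computed on a net \cite[Proposition 4.2.12 and Lemma 4.4.1]{vershynin}, as well as the exponential moments of Massart's lemma \cite[Chapter 3]{mohri}. If our inequality were iterated instead of solved, it would become a chaining argument with H\"older weights, of the kind found in \cite{buldygin}.

\section{DECONET: the Network in its Native Variables}\label{netsec}
Fix a smoothing parameter $\mu>1$, step sizes $t_k^1,t_k^2\in(0,1]$ and multipliers $\theta_k\in(0,1]$, with $t_0^1=t_0^2=\theta_0=1$. We abbreviate
\[
a=\|A\|_{\opnorm},\qquad c_{j,k}=\frac{t_k^j}{\mu\theta_k}\quad(j=1,2),\qquad\gamma=4(\Lambda+a+1)+1.
\]
The dual variables $z_k,u_k,w_k$ lie in $\R^N\times\R^m$, and superscripts $1,2$ indicate their two components. Given $y\in\R^m$ and $W\in\mathcal{B}_\Lambda$, the network starts from $z_0=u_0=0$ and computes, for $k\geq0$,
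\begin{align}
w_k&=(1-\theta_k)u_k+\theta_kz_k,\label{wup}\\
\xi_k&=A^Ty+\mu^{-1}(W^Tw_k^1-A^Tw_k^2),\label{xup}\\
z_{k+1}^1&=\sigma_k^1\big(w_k^1-\mu c_{1,k}W\xi_k\big),\label{z1up}\\
z_{k+1}^2&=\sigma_k^2\big(w_k^2-\mu c_{2,k}(y-A\xi_k)\big),\label{z2up}\\
u_{k+1}&=(1-\theta_k)u_k+\theta_kz_{k+1}.\label{uup}
\end{align}
Here $\sigma_k^1=\mathcal{T}(\cdot,\mu c_{1,k})$ and $\sigma_k^2=\mathcal{S}(\cdot,\mu c_{2,k}\varepsilon)$. We only use that these maps are $1$-Lipschitz, vanish at $0$ and do not depend on $W$.\footnote{The formula for the first layer in \cite[(24)]{deconet} has $-\sigma_0^2$ in place of $\sigma_0^2$. This map has the same three properties, so our proof covers both sign conventions.} The decoder with $L\geq1$ layers is
\begin{equation}\label{decoder}
h_W(y)=\psi(\xi_L),
\end{equation}
where $\psi$ is the Euclidean projection onto the centered ball of radius $B=B_{\mathrm{out}}>0$. In particular, $\psi$ is $1$-Lipschitz.

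Equations \eqref{wup}--\eqref{uup} are the updates of \cite[Algorithm 1]{deconet}, with the primal iterate renamed $\xi_k$. The intermediate decoder $f_W^L(y)$ of that paper is $(z_L,u_L)$, and its affine output map $\phi$ is \eqref{wup}--\eqref{xup} at $k=L$. Thus \eqref{decoder} is exactly DECONET.

\begin{assume}\label{steps-assume}
Throughout, $a\geq1$, and $c_{1,k}\Lambda\leq1$, $c_{1,k}\Lambda^2\leq1$, $c_{2,k}a\leq1$ for all $k\geq0$.
\end{assume}
The condition $a\geq1$ is part of the standing normalization $\|A\|_{\opnorm}\approx1$, as defined in \cite{deconet}. The other three are the step size hypotheses of \cite[Theorem IV.12]{deconet}. Note that $c_{2,k}\leq1$ and $\gamma\geq9$.

\section{Generalization Analysis of DECONET}
After fixing the learning framework, we prove the two lemmas, which are independent of each other, and then combine them.

\subsection{Hypothesis Class and Rademacher Complexity}
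The hypothesis class is $\mathcal{H}^L=\{h_W:W\in\mathcal{B}_\Lambda\}$. The training set $\mathbf{S}=\{(x_i,y_i)\}_{i=1}^s$ consists of i.i.d.\ samples from a distribution $\mathcal{D}$, and $Y$ is the matrix with columns $y_1,\dots,y_s$. The true loss, empirical loss and generalization error of $h$ are
\[
\mathcal{L}(h)=\E_{(x,y)\sim\mathcal{D}}\|h(y)-x\|^2,\qquad
\hat{\mathcal{L}}(h)=\frac1s\sum_{i=1}^s\|h(y_i)-x_i\|^2,\qquad
\mathrm{GE}(h)=|\mathcal{L}(h)-\hat{\mathcal{L}}(h)|.
\]
A class $\mathcal{G}$ of real functions has \emph{empirical Rademacher complexity}
$\mathcal{R}_{\mathbf{S}}(\mathcal{G})=\E_\epsilon\sup_{g\in\mathcal{G}}\frac1s\sum_{i=1}^s\epsilon_ig(x_i,y_i)$.
We use the following standard consequence of symmetrization and McDiarmid's inequality.

\begin{theorem}[{\cite[Theorem 3.3]{mohri}}]\label{textbook}
Let $\mathcal{G}$ be a class of functions with values in $[0,1]$ and let $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal{G}$ satisfies
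\[
\E_{\mathcal{D}}\,g\leq\frac1s\sum_{i=1}^sg(x_i,y_i)+2\mathcal{R}_{\mathbf{S}}(\mathcal{G})+3\sqrt{\frac{\log(2/\delta)}{2s}}.
\]
\end{theorem}
Our classes depend continuously on a parameter in a compact set, so all suprema are measurable.

\subsection{Lipschitzness via a Convex Potential}\label{lipsec}
The next lemma follows the size of the iterates and their sensitivity to $W$ in one quantity.

\begin{lemma}\label{lip}
For all $L\geq1$, $y\in\R^m$ and $W,\tilde W\in\mathcal{B}_\Lambda$,
\begin{equation}\label{lipeq}
\|h_W(y)-h_{\tilde W}(y)\|\leq C_L\|y\|\,\|W-\tilde W\|_{\opnorm},
\end{equation}
with $C_L=\gamma^L$. For $L=1$, one may also take $C_1=2\Lambda a/\mu$.
\end{lemma}

\begin{proof}
Put $\eta=\|W-\tilde W\|_{\opnorm}$. We mark the iterates of $\tilde W$ by a tilde and write $\Delta\xi_k=\xi_k-\tilde\xi_k$, and similarly for the other variables. The potential
\[
E(w,\tilde w)=\frac{\Lambda\|\Delta w^1\|+a\|\Delta w^2\|+\eta\|w^1\|+\eta\|w^2\|}{\mu}+\eta\|y\|
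\]
is a convex function of the pair $(w,\tilde w)$. Let $E_k=E(w_k,\tilde w_k)$. From \eqref{xup} and the identity
\begin{equation}\label{diff}
\mu\,\Delta\xi_k=\tilde W^T\Delta w_k^1+(W-\tilde W)^Tw_k^1-A^T\Delta w_k^2,
\end{equation}
we read off
\begin{equation}\label{primal}
\eta\|\xi_k\|\leq(\Lambda+a)E_k,\qquad\|\Delta\xi_k\|\leq E_k.
\end{equation}
Since $\|W\xi_k-\tilde W\tilde\xi_k\|\leq\Lambda\|\Delta\xi_k\|+\eta\|\xi_k\|$, the updates \eqref{z1up}, \eqref{z2up} and Assumption \ref{steps-assume} give
\begin{align*}
\Lambda\|\Delta z_{k+1}^1\|&\leq\Lambda\|\Delta w_k^1\|+\mu(\|\Delta\xi_k\|+\eta\|\xi_k\|),&
\|z_{k+1}^1\|&\leq\|w_k^1\|+\mu\|\xi_k\|,\\
a\|\Delta z_{k+1}^2\|&\leq a\|\Delta w_k^2\|+\mu a\|\Delta\xi_k\|,&
\|z_{k+1}^2\|&\leq\|w_k^2\|+\mu(\|y\|+\|\xi_k\|).
\end{align*}
Inserting these four bounds into $E$, and using \eqref{primal} and $\eta\|y\|\leq E_k$, we obtain
\begin{equation}\label{growth}
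E(z_{k+1},\tilde z_{k+1})\leq E_k+(1+a)\|\Delta\xi_k\|+3\eta\|\xi_k\|+\eta\|y\|\leq(3+3\Lambda+4a)E_k\leq\gamma E_k.
\end{equation}
We claim that $E\leq\gamma^k\eta\|y\|$ at each of $(z_k,\tilde z_k)$, $(u_k,\tilde u_k)$ and $(w_k,\tilde w_k)$. For $k=0$ all three pairs vanish, so the claim holds. If it holds for $k$, then it holds for $z_{k+1}$ by \eqref{growth}, and for $u_{k+1}$ and $w_{k+1}$ by convexity, in view of \eqref{uup} and \eqref{wup}. Hence $\|\Delta\xi_L\|\leq E_L\leq\gamma^L\eta\|y\|$, and \eqref{lipeq} follows because $\psi$ is $1$-Lipschitz.

For $L=1$ we have $w_1=z_1$, so $w_1^1=\sigma_0^1(-WA^Ty)$ and $\Delta w_1^2=0$. Then \eqref{diff} gives $\mu\|\Delta\xi_1\|\leq2\Lambda a\eta\|y\|$.
\end{proof}

\subsection{One Cover and a Self-bounding Inequality}\label{coversec}
The second lemma does not involve the network.

\begin{lemma}\label{ball}
Let $\mathcal{B}$ be the closed unit ball of a $d$-dimensional real normed space. If $F:\mathcal{B}\to\R^s$ is $\rho$-Lipschitz and $\|F\|\leq1$ on $\mathcal{B}$, then
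\[
\E\sup_{V\in\mathcal{B}}\langle\epsilon,F(V)\rangle\leq3\sqrt{\frac{d\log(3+16\rho)}{2}}.
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$, since otherwise the left side is zero. Let $\mathcal{F}_\rho$ be the family of all $\rho$-Lipschitz maps $F:U\to\R^s$ with $\|F\|\leq1$, where $U$ is any nonempty subset of $\mathcal{B}$. Fix $\lambda>0$ and set
\[
\Psi(\rho)=\sup_{F\in\mathcal{F}_\rho}\E\sup_{V\in U}e^{\lambda\langle\epsilon,F(V)\rangle},\qquad\text{so that}\quad1\leq\Psi(\rho)\leq e^{\lambda\sqrt s}.
\]
Given $F\in\mathcal{F}_\rho$, put $\tau=1/(3\rho)$ and choose a maximal set $\mathcal{N}\subset U$ of points at mutual distances greater than $\tau$. The balls of radius $\tau/2$ around these points are disjoint and lie in $(1+\tau/2)\mathcal{B}$. Comparing volumes gives $|\mathcal{N}|\leq(1+2/\tau)^d=(1+6\rho)^d$.

By maximality, every point of $U$ has the form $P+\tau V$ with $P\in\mathcal{N}$ and $V\in\mathcal{B}$. Define $G_P$ on $U_P=\{V\in\mathcal{B}:P+\tau V\in U\}$ by
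\[
F(P+\tau V)=F(P)+\tfrac13G_P(V).
\]
Then $G_P$ is $1$-Lipschitz and $G_P(0)=0$, so $G_P\in\mathcal{F}_1$. We bound the maximum over $P$ by a sum and apply H\"older's inequality:
\[
\E\sup_Ue^{\lambda\langle\epsilon,F\rangle}\leq\sum_{P\in\mathcal{N}}\Big(\E e^{\frac32\lambda\langle\epsilon,F(P)\rangle}\Big)^{2/3}\Big(\E\sup_{U_P}e^{\lambda\langle\epsilon,G_P\rangle}\Big)^{1/3}.
\]
As $\E e^{\langle\epsilon,v\rangle}=\prod_i\cosh v_i\leq e^{\|v\|^2/2}$ for all $v\in\R^s$, this proves
\begin{equation}\label{self}
\Psi(\rho)\leq(1+6\rho)^d\,e^{3\lambda^2/4}\,\Psi(1)^{1/3}\qquad\text{for every }\rho>0.
\end{equation}
At $\rho=1$, since $\Psi(1)$ is finite, \eqref{self} rearranges to $\Psi(1)^{1/3}\leq7^{d/2}e^{3\lambda^2/8}$. We substitute this back into \eqref{self} and use $\sqrt7(1+6\rho)\leq3+16\rho$. This gives $\log\Psi(\rho)\leq H+9\lambda^2/8$, where $H=d\log(3+16\rho)$. By Jensen's inequality, the expectation in the statement is at most $H/\lambda+9\lambda/8$. The choice $\lambda=\sqrt{8H/9}$ completes the proof.
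\end{proof}

\subsection{Generalization Error Bounds}\label{gensec}
We apply Lemma \ref{ball} to the vector of training losses. The data enter only through the ratio
\[
\nu=\frac{\|Y\|_F}{\sqrt s\,B}.
\]

\begin{theorem}\label{main}
Let $L\geq1$, $\delta\in(0,1)$, and let $C_L$ be as in Lemma \ref{lip}. Suppose that, almost surely, $\|h(y)-x\|\leq2B$ for all $h\in\mathcal{H}^L$; this holds in particular if $\|x\|\leq B$ almost surely. Then, with probability at least $1-\delta$, every $h\in\mathcal{H}^L$ satisfies
\begin{equation}\label{mainbound}
\mathrm{GE}(h)\leq12B^2\left(\sqrt{\frac{Nn\log(3+32\Lambda C_L\nu)}{2s}}+\sqrt{\frac{\log(4/\delta)}{2s}}\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal{G}$ consist of the functions $g_W(x,y)=\|h_W(y)-x\|^2/(4B^2)$, $W\in\mathcal{B}_\Lambda$. After discarding a null set, they take values in $[0,1]$. Factoring a difference of squares and using Lemma \ref{lip}, we get
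\[
|g_W(x,y)-g_{\tilde W}(x,y)|\leq\frac{\|h_W(y)-h_{\tilde W}(y)\|}{B}\leq\frac{C_L\|y\|}{B}\|W-\tilde W\|_{\opnorm}.
\]
On the unit ball of the spectral norm in $\R^{N\times n}$, the map $F(V)=s^{-1/2}\big(2g_{\Lambda V}(x_i,y_i)-1\big)_{i=1}^s$ is therefore $2\Lambda C_L\nu$-Lipschitz, and $\|F\|\leq1$. Since $\E\epsilon_i=0$, Lemma \ref{ball} with $d=Nn$ yields
\[
2\mathcal{R}_{\mathbf{S}}(\mathcal{G})=\frac1{\sqrt s}\,\E\sup_V\langle\epsilon,F(V)\rangle\leq3\sqrt{\frac{Nn\log(3+32\Lambda C_L\nu)}{2s}}.
\]
The class $1-\mathcal{G}$ has the same Rademacher complexity, by the symmetry of $\epsilon$. We apply Theorem \ref{textbook} to $\mathcal{G}$ and to $1-\mathcal{G}$, each time with $\delta/2$, and multiply by $4B^2$.
\end{proof}

It remains to compare \eqref{mainbound} with the bound of Kouni and Panagakis. Their constants \cite[Theorem IV.6 and proof of Corollary IV.11]{deconet} are
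\begin{gather*}
p=\Lambda(\Lambda+a)a,\qquad q=p(\mu^{-1}-1),\qquad r=2p(a+1)(a+3),\\
\kappa_L=\frac{(L-1)\gamma^{L-1}}{\gamma-1}+\frac{\gamma(\gamma-2)}{(\gamma-1)^2}(\gamma^L-\gamma).
\end{gather*}
This $q$ is negative, although \cite{deconet} announces $q>0$. We prove the bound with the negative value, so it also holds with any positive one.

\begin{corollary}[Main theorem of \cite{deconet}]\label{original}
Under the hypotheses of Theorem \ref{main}, with probability at least $1-\delta$, every $h\in\mathcal{H}^L$ satisfies
\begin{equation}\label{origbound}
\mathrm{GE}(h)\leq16B^2\sqrt{\frac{Nn}{s}}\sqrt{\log\left(e\left(1+\frac{\|Y\|_F(p+qL+r\kappa_L)}{\sqrt s\,B}\right)\right)}+16B^2\sqrt{\frac{2\log(4/\delta)}{s}}.
\end{equation}
\end{corollary}

\begin{proof}
Let $M=p+qL+r\kappa_L$. We first check that $\Lambda C_L\leq2M$. For $L=1$, we take $C_1=2\Lambda a/\mu$ and note that $M=p/\mu\geq\Lambda^2a/\mu$. For $L\geq2$, the bound $\gamma\geq9$ gives $\kappa_L\geq\frac{63}{64}\cdot\frac89\gamma^L\geq\gamma^L/2$. As $r\geq16p$, $q\geq-p$ and $p\geq\Lambda$, we get $M\geq p(8\gamma^L-L)\geq\Lambda\gamma^L$.

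By Bernoulli's inequality and $e^{7/2}>33$,
\[
3+32\Lambda C_L\nu\leq3+64M\nu\leq\big(e(1+M\nu)\big)^{7/2}.
\]
Since $\frac{12^2}{2}\cdot\frac72=252\leq16^2$, the first term of \eqref{mainbound} is at most the first term of \eqref{origbound}. The second term of \eqref{mainbound} equals $6B^2\sqrt{2\log(4/\delta)/s}$.
\end{proof}

\begin{remark}\label{slips}
The printed \cite[Theorem IV.12]{deconet}, in which $B_{\mathrm{in}}=B_{\mathrm{out}}=B$, is the one-sided version of Corollary \ref{original}, except in two places. First, it lists the hypothesis $\|y\|\leq B$, whereas its proof uses $\|h(y)-x\|\leq2B$ \cite[Section IV-A]{deconet}. Second, its last term has the factor $16B$, whereas \cite[Theorem IV.10]{deconet}, from which it is derived, gives $16B^2$.

Both corrections are forced. Take noiseless measurements and a unit vector $v\in\ker A$, and let $x$ equal $0$ or $Tv$ with probability $1/2$ each. Then $y=0$ and $h(y)=0$, so $\mathcal{L}(h)=T^2/2$, while $\hat{\mathcal{L}}(h)=0$ with probability $2^{-s}$. For $\delta<2^{-s}$, the printed statement would imply
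\[
T^2/2\leq16B^2\sqrt{Nn/s}+16B\sqrt{2\log(4/\delta)/s}.
\]
Letting $T\to\infty$ shows that a bound on $y$ alone cannot suffice, whichever power of $B$ is used. Taking $T=B$, fixing $s>1024Nn$ and letting $B\to\infty$ shows that the factor $16B$ fails even when $\|x\|\leq B$. For $B\leq8/3$, our factor $6B^2$ does imply the printed one.
\end{remark}

The scaling law of \cite[Corollary IV.13]{deconet} also follows, in explicit form.

\begin{corollary}
If, in addition, $\|y\|\leq B$ almost surely, then with probability at least $1-\delta$, every $h\in\mathcal{H}^L$ satisfies
\[
\mathrm{GE}(h)\leq9B^2\left(\sqrt{\frac{Nn(L+2)\log\gamma}{s}}+\sqrt{\frac{\log(4/\delta)}{s}}\right).
\]
\end{corollary}
\begin{proof}
In \eqref{mainbound}, take $C_L=\gamma^L$ and use $\nu\leq1$ and $3+32\Lambda\leq\gamma^2$.
\end{proof}

\noindent\textbf{Comparison with related work}: Theorem \ref{main} has the same order in $N,n,L,s$ as the main theorem of \cite{deconet}. In particular, it keeps the observed $\|Y\|_F$ and avoids the extra $\log s$ produced by a plain union bound over a fine net. We bypass the layerwise constant $K_L$ of \cite{deconet} and the intermediate bounds stated in terms of it. We also bypass three steps of that proof which need repair. The proof of its Lemma IV.4 bounds $\|I-c_{1,k}WW^T\|_{\opnorm}$ by $c_{1,k}\Lambda^2$, although this norm is at least $1$ when $N>n$. The proof of its Corollary IV.7 treats the output map as independent of $W$; in our proof, this dependence is the middle term of \eqref{diff}. Finally, its Theorem IV.10 drops the factor $2$ in front of the Rademacher complexity. Corollary \ref{original} shows that the announced constant $16$ is nevertheless valid.

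\section{Conclusion and Future Work}
We derived the generalization error bound for DECONET from the standard Rademacher bound and two elementary inequalities: the growth estimate \eqref{growth} for a convex potential, and the self-bounding estimate \eqref{self}. Lemma \ref{ball} holds for any finite-dimensional norm, so it can replace contraction and Dudley's inequality for other unfolding networks whose loss is bounded and Lipschitz in the parameters. We made no attempt to optimize the growth factor in \eqref{growth}. A natural next question is which step size schedules allow a Lipschitz constant that is polynomial in $L$. For those, the proof of Theorem \ref{main} would replace $\sqrt L$ by $\sqrt{\log L}$, as in the synthesis setting of \cite{istagen}.

\begin{thebibliography}{99}
\bibitem{deconet} V. Kouni and Y. Panagakis, ``DECONET: an unfolding network for analysis-based compressed sensing with generalization error bounds,'' arXiv:2205.07050, 2022.
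\bibitem{tfocs} S. R. Becker, E. J. Cand\`es, and M. C. Grant, ``Templates for convex cone problems with applications to sparse signal recovery,'' \emph{Math. Program. Comput.}, vol. 3, pp. 165--218, 2011.
\bibitem{istagen} A. Behboodi, H. Rauhut, and E. Schnoor, ``Compressive sensing and neural networks from a statistical learning perspective,'' in \emph{Compressed Sensing in Information Processing}. Birkh\"auser, 2022.
\bibitem{schnoor} E. Schnoor, A. Behboodi, and H. Rauhut, ``Generalization error bounds for iterative recovery algorithms unfolded as neural networks,'' arXiv:2112.04364, 2021.
\bibitem{maurer} A. Maurer, ``A vector-contraction inequality for Rademacher complexities,'' in \emph{Proc. Algorithmic Learning Theory}, 2016.
\bibitem{admm} V. Kouni and Y. Panagakis, ``Generalization analysis of an unfolding network for analysis-based compressed sensing,'' arXiv:2303.05582, 2023.
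\bibitem{survey} H.-H. Chou, J. Maly, and H. Rauhut, ``Compressive sensing -- introduction and relations to deep learning,'' arXiv:2608.24211, 2026.
\bibitem{long} P. M. Long and H. Sedghi, ``Generalization bounds for deep convolutional neural networks,'' in \emph{Proc. ICLR}, 2020, arXiv:1905.12600.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{mohri} M. Mohri, A. Rostamizadeh, and A. Talwalkar, \emph{Foundations of Machine Learning}, 2nd ed. MIT Press, 2018.
\bibitem{buldygin} V. V. Buldygin and Yu. V. Kozachenko, \emph{Metric Characterization of Random Variables and Random Processes}. American Mathematical Society, 2000.
\end{thebibliography}

\end{document}
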